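\documentclass[12pt]{article}

\usepackage[top=1.25in,bottom=1.25in,left=1.5in,right=1.5in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cost}{\operatorname{cost}}

\title{A Short Proof of a Sufficient Condition for the Super-linearization of Polynomial Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Belabbas and Chen proved that a polynomial system $\dot x=f(x)$ is super-linearizable if the weights $\partial f_j/\partial x_i$ multiply to a constant around every cycle of its dependency graph. We give a short, self-contained proof of their theorem. A maximum over walks in the graph assigns a positive degree to each variable, in such a way that differentiation along $f$ never raises the degree of a monomial. The monomials of bounded degree then obey a finite linear system. The graph is not decomposed and the system is lifted only once. If $f$ meets the condition, has $n$ variables and has degree at most $d\geq 1$, the observables obtained have ordinary degree at most $d^{n-1}$.
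\end{abstract}

\section{Introduction}

Since Koopman~\cite{koopman} and Carleman~\cite{carleman}, it has been known that nonlinear dynamics become linear when one follows functions of the state instead of the state itself. For a polynomial system
\begin{equation}\label{eq:sys}
\dot x=f(x),\qquad x\in\R^n,
\end{equation}
one can follow all monomials in $x$, at the price of an infinite-dimensional linear system. When finitely many functions are enough, the system is called \emph{super-linearizable}. Belabbas and Chen~\cite{BC} showed that this is the case under a condition on the cycles of a graph attached to $f$. The purpose of this paper is to prove their theorem more simply.

The mechanism can be seen on the system
\[
\dot x_1=-x_1,\qquad \dot x_2=x_1^2,\qquad \dot x_3=x_2^2 .
\]
The variable $x_3$ and its first three time derivatives are
\[
x_3,\qquad x_2^2,\qquad 2x_1^2x_2,\qquad 2x_1^4-4x_1^2x_2 .
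\]
Their degrees increase. If, however, we give $x_1,x_2,x_3$ the degrees $1,2,4$, then all of them have degree $4$, and further differentiation cannot leave the span of the finitely many monomials of that degree. We show that, under the cycle condition, suitable degrees can always be read off the graph.

The only earlier proof of the full theorem that we know of is the original one; Harshana and Belabbas~\cite{HB} use the theorem without reproving it. That proof first linearizes a two-block cascade by means of the minimal polynomial of a Lie derivative. It then splits the graph into strong components, contracts them, sorts the contracted graph by depth, and inducts on the depth, enlarging the state space at each stage. None of these steps is needed here. They are replaced by a single inequality along the edges, namely~\eqref{eq:edge} below, and the product rule.

Several related results start from a triangular form. Iacob, Schoukens and T\'oth~\cite{IST} use monomial observables to linearize polynomial systems of the form $\dot x_j=a_jx_j+g_j(x_1,\ldots,x_{j-1})$. In discrete time, de Oliveira, Bensalem and Prevosto~\cite{OBP} do so for the block-triangular maps called solvable, and Amrollahi et al.~\cite{ABK} characterize solvability by the absence of nonlinear edges on the cycles of a dependency graph. In algebra, linearization by polynomial observables appears as local finiteness of a derivation~\cite{essen,rigidity}.

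Our two tools are classical. Giving different degrees to the variables is standard in nonlinear control~\cite{hermes}, and the principle behind Proposition~\ref{prop:degree} is familiar from the linear embedding of resonant normal forms~\cite{gaeta}. Optimizing over walks to get an inequality on every edge is the usual construction of a potential in shortest-path theory~\cite[Ch.~8]{schrijver}. Our contribution is the choice of edge costs for which this potential gives the required degrees, so that no triangular form has to be found. The proof does not rely on any of the works cited.

Section~\ref{sec:result} states the theorem. Section~\ref{sec:proof} proves it and turns the proof into an algorithm, and Section~\ref{sec:summary} concludes.

\medskip
\noindent\emph{Terminology and notation.}
In a directed graph, $v_iv_j$ is the edge from $v_i$ to $v_j$, where $i=j$ is allowed. A \emph{walk} is a finite nonempty sequence of nodes, each joined to the next by an edge; a single node is a walk with no edges. A \emph{path} is a walk without repeated nodes. A \emph{cycle} is a walk with at least one edge that ends where it starts and has no other repetition. In particular, self-loops are cycles.

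A \emph{monomial} is a product $x_{i_1}\cdots x_{i_k}$ of $k\geq 0$ variables, not necessarily distinct. It \emph{occurs} in a polynomial if its coefficient there is nonzero. We write $\deg$ for the ordinary total degree, $e^{tf}x_0$ for the solution of~\eqref{eq:sys} starting at $x_0$, and $\cL_fp:=\frac{\partial p}{\partial x}f$ for the derivative of $p$ along $f$.

\section{Statement of the Result}\label{sec:result}

We recall two definitions from~\cite{BC}. Let $\Pi:\R^{n+m}\to\R^n$ be the map that keeps the first $n$ coordinates.

\begin{definition}[Super-linearization]\label{def:super}
A vector field $f$ on $\R^n$ is \emph{super-linearizable} if there are an injective map $p:\R^n\to\R^m$ and a system $\dot z=Az+D$ on $\R^{n+m}$, with $A$ and $D$ constant, such that
\begin{equation}\label{eq:super}
e^{tf}x_0=\Pi\big(e^{t(Az+D)}z_0\big),\qquad z_0=(x_0,p(x_0)),
\end{equation}
for every $x_0\in\R^n$. The entries of $p$ are the \emph{observables}.
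\end{definition}

\begin{definition}[Weighted dependency graph]
The \emph{weighted dependency graph} $G$ of a polynomial vector field $f$ on $\R^n$ has nodes $v_1,\ldots,v_n$. Its edges are the $v_iv_j$ for which
\[
\gamma_{ij}:=\frac{\partial f_j}{\partial x_i}
\]
is not the zero polynomial, and $\gamma_{ij}$ is the \emph{weight} of $v_iv_j$. For a cycle $c$, the product of the weights of its edges is denoted by $\gamma_c$.
\end{definition}

\begin{example}\label{ex:main}
The running example of~\cite{BC} is
\begin{equation}\label{eq:example}
\begin{cases}
\dot x_1=x_2\\
\dot x_2=-x_1\\
\dot x_3=x_2^2\\
\dot x_4=x_3+x_1x_2^2\\
\dot x_5=-x_5+x_3^2+x_1^2x_2 .
\end{cases}
\end{equation}
Up to the choice of starting node, the cycles of its graph are $v_1v_2v_1$ and $v_5v_5$. Both have $\gamma_c=-1$.
\end{example}

The first assertion below is \cite[Theorem~1]{BC}. The second is a by-product of our proof.

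\begin{theorem}\label{thm:main}
Let $f$ be a polynomial vector field on $\R^n$ such that $\gamma_c$ is constant for each cycle $c$ of its weighted dependency graph $G$. Then $f$ is super-linearizable. Moreover, if $f$ has degree at most $d\geq1$, the observables can be chosen to be monomials of degree at most $d^{n-1}$.
\end{theorem}

\section{Proof of Theorem~\ref{thm:main} and an Algorithm}\label{sec:proof}

\subsection{Proof of the Theorem}

Given positive integers $r=(r_1,\ldots,r_n)$, we call $r_{i_1}+\cdots+r_{i_k}$ the \emph{$r$-degree} of the monomial $x_{i_1}\cdots x_{i_k}$. The monomial $1$ has $r$-degree $0$.

\begin{proposition}\label{prop:degree}
Let $f$ be a polynomial vector field such that, for each $j$, every monomial occurring in $f_j$ has $r$-degree at most $r_j$. Then $f$ is super-linearizable, with the monomials of $r$-degree at most $\max_j r_j$ as observables.
\end{proposition}

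\begin{proof}
These monomials are finite in number because the $r_j$ are positive. List them in a vector $p$. The list includes $x_1,\ldots,x_n$, so $p$ is injective. It also includes all monomials occurring in $f$, so $f=Cp$ for a constant matrix $C$.

By the product rule, the derivative of a monomial along $f$ is a linear combination of monomials obtained from it by replacing one factor $x_j$ with a monomial occurring in $f_j$. By hypothesis, such a replacement does not raise the $r$-degree. Hence $\cL_fp=Bp$ for a constant matrix $B$. Along any solution of~\eqref{eq:sys}, the vector $z=(x,p(x))$ therefore satisfies
\begin{equation}\label{eq:linear}
\dot z=\begin{bmatrix}0&C\\0&B\end{bmatrix}z .
\end{equation}
In particular, no solution escapes in finite time, and~\eqref{eq:super} holds for all $t$.
\end{proof}

It remains to obtain $r$ from the graph.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
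Give the edge $v_iv_j$ the \emph{cost} $1+\deg\gamma_{ij}$, and let the cost of a walk be the product of the costs of its successive edges, the empty product being~$1$. If a product of nonzero polynomials is constant, so is each factor. Thus every cycle has cost $1$, and cutting cycles out of a walk leaves a path with the same last node and the same cost. As there are finitely many paths,
\[
r_j:=\max\{\cost(w)\mid w\text{ is a walk ending at }v_j\}
\]
is a well-defined positive integer. Appending the edge $v_iv_j$ to a costliest walk ending at $v_i$ gives
\begin{equation}\label{eq:edge}
(1+\deg\gamma_{ij})\,r_i\leq r_j\qquad\text{for every edge }v_iv_j .
\end{equation}

Now let a monomial with $k\geq1$ factors occur in $f_j$, and let $x_i$ be any of these factors. Then a monomial with $k-1$ factors occurs in $\gamma_{ij}=\partial f_j/\partial x_i$. So $v_iv_j$ is an edge with $1+\deg\gamma_{ij}\geq k$, and~\eqref{eq:edge} gives $r_i\leq r_j/k$. Summing over the $k$ factors, we find that the monomial has $r$-degree at most $r_j$. By Proposition~\ref{prop:degree}, $f$ is super-linearizable.

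For the second assertion, a path has at most $n-1$ edges, each of cost at most $d$. Thus $\max_jr_j\leq d^{n-1}$, and the degree of a monomial is at most its $r$-degree.
\end{proof}

The next two remarks are not needed for the theorem.

\begin{remark}\label{rem:converse}
The cycle condition is in fact equivalent to the existence of an $r$ as in Proposition~\ref{prop:degree}. Indeed, given such an $r$, every monomial occurring in $\gamma_{ij}$ has $r$-degree at most $r_j-r_i$. These differences add up to zero around a cycle $c$, so only the monomial $1$ can occur in $\gamma_c$.
\end{remark}

\begin{remark}
For $n,d\geq 2$, the bound $d^{n-1}$ cannot be lowered, even if arbitrary polynomials are allowed as observables. The system
\[
\dot x_1=x_1,\qquad \dot x_j=x_{j-1}^d\quad(2\leq j\leq n)
\]
satisfies the cycle condition. By successive integration, its solution starting at $(a,0,\ldots,0)$ has $x_n(1)=b\,a^{d^{n-1}}$, with $b>0$ independent of $a$. By~\eqref{eq:super}, $x_n(1)$ is an affine function of $(x_0,p(x_0))$. If $p$ is polynomial, one of its entries must therefore have degree at least $d^{n-1}$.
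\end{remark}

\subsection{Algorithm for Super-linearization}

The numbers $r_j$ can be computed by the Bellman--Ford iteration, written multiplicatively. The same computation tests the cycle condition.

\medskip
\noindent\textbf{Input:} A polynomial vector field $f$ on $\R^n$.

\medskip
\noindent\emph{Step 1:} Start from $r=(1,\ldots,1)$ and perform $n-1$ rounds of the following update, simultaneously for all $j$: replace $r_j$ by the largest of $r_j$ and the numbers $(1+\deg\gamma_{ij})\,r_i$, where $v_iv_j$ ranges over the edges into $v_j$.

\medskip
\noindent\emph{Step 2:} If~\eqref{eq:edge} fails on some edge, report that the cycle condition is violated and stop.

\medskip
\noindent\emph{Step 3:} List the monomials of $r$-degree at most $\max_jr_j$ in a vector $p$. Read off $C$ and $B$ from $f=Cp$ and $\cL_fp=Bp$.

\medskip
\noindent\textbf{Output:} The observables $p$ and the linear system~\eqref{eq:linear}.

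\medskip
After $k$ rounds, $r_j$ is the largest cost of a walk that has at most $k$ edges and ends at $v_j$. Under the cycle condition, Step~1 thus returns the numbers used in the proof, and the test in Step~2 is passed. Conversely, if the test is passed, multiplying~\eqref{eq:edge} around a cycle shows that all its edges have constant weights.

We apply the algorithm to Example~\ref{ex:main}. The edges $v_2v_3$ and $v_3v_5$ have cost $2$, the four edges from $\{v_1,v_2\}$ to $\{v_4,v_5\}$ have cost $3$, and the other edges have cost $1$. Hence
\[
r=(1,1,2,3,4).
\]
The observables are the $26$ monomials of $r$-degree at most $4$:
\begin{gather*}
x_1^ax_2^b\quad(a+b\leq4),\qquad x_1^ax_2^bx_3\quad(a+b\leq2),\\
x_3^2,\qquad x_4,\qquad x_1x_4,\qquad x_2x_4,\qquad x_5 .
\end{gather*}
Each row of $B$ comes from differentiating one monomial once. For instance,
\[
\cL_f(x_3^2)=2x_2^2x_3,\qquad \cL_f(x_1x_4)=x_2x_4+x_1x_3+x_1^2x_2^2 .
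\]
The list need not be minimal. Here the five monomials $1$, $x_1x_3$, $x_2x_3$, $x_1x_4$, $x_2x_4$ do not occur in the derivatives of the others. The remaining $21$ include $x_1,\ldots,x_5$ and obey a linear system of the same dimension as the one computed for~\eqref{eq:example} in~\cite{BC}.

\section{Summary and Outlook}\label{sec:summary}

We have reproved the theorem of Belabbas and Chen by showing that, for a polynomial vector field, their cycle condition holds exactly when the variables can be given positive degrees that differentiation along the field does not raise. The degrees are maximal costs of walks, and the observables are the monomials of bounded degree.

The observables depend on $f$ only through $r$. They therefore linearize at once all vector fields that satisfy the hypothesis of Proposition~\ref{prop:degree} with a common $r$, and they make any control-affine system built from such fields bilinear; see~\cite{rigidity} for the general problem of bilinear realization. On the other hand, the cycle condition is not necessary for super-linearization~\cite{HB}. By Remark~\ref{rem:converse}, no other choice of $r$ in Proposition~\ref{prop:degree} can reach the remaining systems, so treating them calls for a change of coordinates or a different argument.

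\end{document}
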